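# Exact Asymptotic Minimax Error for Independent Matchers with Sobolev Score Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint density of $M$ independent matching scores can be learned from $n$ samples at the one-dimensional rate. Earlier results give the order of the error for fixed $M$. We determine the minimax mean integrated squared error, including its asymptotic constant, for every $M=o(n)$. Each factor is assumed to lie in one of finitely many $L_2$-Sobolev balls, with smoothness above half its dimension. The answer combines Pinsker's constant with the sharp constant of Nash's inequality. For integer smoothness it is attained without knowledge of the balls. We also show that, for smoothness one and $\sqrt n\ll M\ll n$, no product of kernel estimators with nonrandom kernels attains the optimal order.

## 1 Introduction

A multimodal biometric system can reach its decision by comparing the joint densities of genuine and impostor scores. Both densities have to be learned from training data. When the modalities are independent, each density is a product, and its factors can be learned separately.

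Tulyakov and Govindaraju [1] measured the gain for two matchers whose score densities have $p$ derivatives. Their theorem says that a product of two kernel estimators has mean integrated squared error (MISE) of order $n^{-2p/(2p+1)}$, against $n^{-2p/(2p+2)}$ for a two-dimensional kernel estimator. What is the smallest error that any method can guarantee, and how does it depend on the number of matchers?

Suppose that each of $M$ independent scores has a density with $\int (f_j^{(p)})^2\le Q$. Let $B$ be the largest value of $\int f_j^2$ under this constraint, and let $r$ be Pinsker's asymptotic minimax error for one density. We prove that, as $n/M\to\infty$, the minimax MISE for the joint density is

$$(1+o(1))\;M^{\frac{2p}{2p+1}}\Big(1-\frac1M\Big)^{\frac{M-1}{2p+1}}B^{M-1}\,r .$$

Adding up the $M$ separate worst cases would suggest the larger value $MB^{M-1}r$. That value is wrong for every $M\ge2$, because a factor cannot have the largest norm and be the hardest to learn at the same time.

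Theorem 1 also covers unequal smoothness and independent groups of dependent scores. Theorem 2 shows what products of kernel estimators lose. Theorem 3 shows that the grouping need not be known when there are $o(\log n)$ scores.

## 2 Previous Work

The closest extension of [1] is due to Rebelles [2]. For densities that factor over an unknown partition of the coordinates, he obtained adaptive rates under $L_s$ losses, including $L_2$, on anisotropic Nikolskii classes. Lepski [3] had treated the sup-norm, and [4] treats pointwise loss. One-dimensional rates, in some cases up to logarithms, are also known for sums of products [5,6,7]. These are results on the order of the error in a fixed dimension. They cover other classes and losses than ours, but they identify neither the minimax constant nor its dependence on the number of factors.

Exact constants are known without the independence assumption. Pinsker's theorem [8] was carried over to Sobolev densities in [9,10], and sharp adaptive estimators appear in [11,12]. The case $M=1$ of our theorem is this known result. To our knowledge the exact constant is new for every $M\ge2$.

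Several of our tools are borrowed. Correcting a pilot estimate by a kernel is in the spirit of [13]. Hold-out selection is standard [14], and our rescaling step is the one-function case of linear aggregation [11]. The lower bound adapts the local perturbation method of Pinsker-type theorems and uses the van Trees inequality [15]. The sharp first-order Nash inequality is in [16]. The main new ingredient is Lemma 2, together with its converse, Lemma 3. They show that Pinsker's formula holds with $Q$ replaced by the slack in Nash's inequality, even when this slack is very small.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product. Let $D^p$ be the Fourier multiplier $|\omega|^p$, and put $J(g)=\|D^pg\|^2$ and $H^p=\{g\in L_2:J(g)<\infty\}$. On the line, for integer $p$, we have $J(g)=\int(g^{(p)})^2$. Its finiteness is the usual condition behind the kernel rate quoted in [1].

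**Definition 1.** *A type is a triple $(d,p,Q)$ with an integer $d\ge1$ and real numbers $p>d/2$, $Q>0$. Its class $\mathcal W$ consists of the probability densities $f$ on $\mathbb R^d$ with $J(f)\le Q$. Its constants are*

$$\alpha=\frac d{2p+d}<\frac12,\qquad I=(2\pi)^{-d}\!\int(1-|\omega|^p)_+\,d\omega,\qquad P=\alpha^{-\alpha}I^{1-\alpha},$$

$$B=\sup_{f\in\mathcal W}\|f\|^2,\qquad r=PQ^\alpha n^{\alpha-1}.$$

The Fourier transform $\varphi$ of $f\in\mathcal W$ satisfies $|\varphi|\le1$. Since $p>d/2$, the Cauchy–Schwarz inequality bounds $\int|\varphi|$ uniformly over $\mathcal W$. The densities in $\mathcal W$ are therefore continuous and uniformly bounded, and they vanish at infinity.

## 3 Reconstructing the Joint Density of Independent Classifiers

We consider one of the two classes, genuine or impostor. The scores form $M$ independent groups. Group $j$ has density $f_j\in\mathcal W_j$, with type $(d_j,p_j,Q_j)$ taken from a fixed finite set $\mathcal T$. We observe $n$ independent samples from $f=f_1\otimes\dots\otimes f_M$ and study

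$$R_n=\inf_{\hat f}\ \sup_{f_1\in\mathcal W_1,\dots,f_M\in\mathcal W_M}MISE(\hat f),\qquad MISE(\hat f)=E\|\hat f-f\|^2 .$$

The infimum is over all estimators, whether or not they are products. We will compare $R_n$ with

$$\Psi_n^*=\max_{t\in[0,1]^M}\Psi_n(t),\qquad \Psi_n(t)=\sum_{j=1}^M r_jt_j^{\alpha_j}\prod_{k\ne j}B_k(1-t_k)^{\alpha_k}. \tag{1}$$

The letter $C$ denotes positive constants that may change from line to line. They do not depend on $n$, $M$, $f$ or the parameter $\epsilon$ introduced below. Put $\mathbf B=\prod_jB_j$, and let $\alpha_0$ be the smallest $\alpha$ in $\mathcal T$. Taking $t_j=1/(2M)$ gives

$$\Psi_n^*\ge C^{-1}\mathbf B\,(M/n)^{1-\alpha_0}\qquad(M\le n). \tag{2}$$

Errors of order $\mathbf BM/n$ are thus negligible when $n/M\to\infty$. Each result below is stated after its derivation.

### 3.1 Densities of Largest Norm

Fix $d$ and $p$, and let $c$ be the value of $B$ for $Q=1$. The dilation $f\mapsto s^df(s\,\cdot)$ multiplies $\|f\|^2$ by $s^d$ and $J(f)$ by $s^{d/\alpha}$. Hence $B=cQ^\alpha$, and every nonnegative integrable $g\in H^p$ satisfies Nash's inequality

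$$\|g\|^2\le c\Big(\int g\Big)^{2-2\alpha}J(g)^\alpha . \tag{3}$$

We show by the usual concentration-compactness argument that $c$ is attained. Take densities $f_\nu$ with $J(f_\nu)\le1$ and $\|f_\nu\|^2\to c$. Since $\max f_\nu\ge\|f_\nu\|^2$, we may translate them so that $f_\nu(0)\ge\|f_\nu\|^2$. As $p>d/2$, a subsequence converges weakly in $H^p$ and locally uniformly to some $f_0\ge0$. The limit has $J(f_0)\le1$ and mass $a\in(0,1]$.

Let $\chi\in C_c^\infty$ take values in $[0,1]$ and equal $1$ near the origin, and put $\chi_T=\chi(\cdot/T)$. We have

$$\big||\omega+z|^p-|\omega|^p\big|\le C(|z|+|z|^p)(1+|\omega|^p).$$

Applying this and Minkowski's inequality on the Fourier side gives

$$\|D^p(\chi_Tf_\nu)-\chi_TD^pf_\nu\|\le C(T^{-1}+T^{-p}).$$

Thus $J(\chi_Tf_\nu)+J((1-\chi_T)f_\nu)\le1+o(1)$ as $T\to\infty$, uniformly in $\nu$. Apply (3) to both pieces and use Hölder's inequality. With $a_{\nu,T}=\int\chi_Tf_\nu$, this yields

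$$\|f_\nu\|^2\le(1+o(1))\,c\,\big[a_{\nu,T}^2+(1-a_{\nu,T})^2\big]^{1-\alpha}+2\int\chi_T(1-\chi_T)f_\nu^2 .$$

Letting $\nu\to\infty$ and then $T\to\infty$ gives $a^2+(1-a)^2\ge1$, so $a=1$. By Scheffé's lemma and uniform boundedness, $f_\nu\to f_0$ in $L_2$. Hence $\|f_0\|^2=c$, and $J(f_0)=1$ by (3).

Now let $G=\{f_0>0\}$, and let $g\in C_c^\infty(G)$ satisfy $\int g=\langle f_0,g\rangle=0$. For small $|s|$ the function $f_0+sg$ is a density of squared norm at least $c$. By (3), $J(f_0+sg)\ge J(f_0)$, so $\langle D^pf_0,D^pg\rangle=0$. We have obtained the following.

**Lemma 1.** *There is a density $f_0$ with $J(f_0)=1$ and $\|f_0\|^2=c$. If $g\in C_c^\infty(\{f_0>0\})$ and $\int g=\langle f_0,g\rangle=0$, then $J(f_0+g)=1+J(g)$.*

### 3.2 Reconstruction of One Factor

In this subsection $f\in\mathcal W$ is a single factor. Define its *slack* $t\in[0,1)$ by

$$\|f\|^2=B(1-t)^\alpha .$$

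Put $\Gamma(b)=(b/c)^{1/\alpha}$, so that $\Gamma(\|f\|^2)=Q(1-t)$. Since $1/\alpha>2$, the function $\Gamma$ is convex and $\Gamma''$ is increasing.

Let $0<\epsilon\le1/12$ be so small that $L=1/\epsilon$ bounds all densities in $\mathcal W$, and let $n\ge\epsilon^{-2}$. Split the sample into four parts of sizes $m$, $n_1$, $m$, $m$, where $m=\lceil\epsilon n\rceil$ and $n_1=n-3m\ge(1-6\epsilon)n$. The fourth part is kept for Section 3.3.

**The pilot estimate.** This step uses the first part. Let $S$ be the function whose Fourier transform is the indicator of $\{|\omega|\le m^{1/d}\}$. Consider the standard estimator

$$\frac1{m(m-1)}\sum_{i\ne i'}S(X_i-X_{i'})$$

of $\|f\|^2$. Its absolute bias is at most $Qm^{-2p/d}\le Q/m$. Its variance is at most

$$\frac{4\|f\|_\infty\|f\|^2}m+\frac{2\|f\|_\infty\|S\|^2}{m(m-1)}\le \frac Cm .$$

Its truncation $\hat b$ to $[1/n,L]$ therefore satisfies $E(\hat b-\|f\|^2)^2\le C/m$.

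Set $\mu=1/\Gamma'(\hat b)$ and give $H^p$ the Hilbert norm $\|g\|_\mu^2=\|g\|^2+\mu J(g)$. Point evaluations are continuous in this norm. The set $\mathcal C=\{g\in H^p:g\ge0,\ \int g\le1\}$ is convex, and it is closed by Fatou's lemma. Define

$$\hat g=\arg\min_{g\in\mathcal C}\Big\{\|g\|_\mu^2-\frac4m\sum_ig(X_i)\Big\},\qquad \bar g=\arg\min_{g\in\mathcal C}\Phi(g),$$

where $\Phi(g)=\|g\|_\mu^2-4\langle f,g\rangle$.

These are the projections onto $\mathcal C$ of twice the Riesz representers of $g\mapsto\frac1m\sum_i g(X_i)$ and $g\mapsto\langle f,g\rangle$. Projections do not increase distances. If $\varphi_m$ is the empirical characteristic function, then

$$E\|\hat g-\bar g\|^2\le\frac4{(2\pi)^d}\,E\!\int\frac{|\varphi_m-\varphi|^2}{1+\mu|\omega|^{2p}}\,d\omega\le\frac{C\epsilon^{-C}}n . \tag{4}$$

The last step uses $\mu\ge1/\Gamma'(L)$, $E|\varphi_m-\varphi|^2\le1/m$ and $2p>d$.

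Next we show that $J(f-\bar g)$ is controlled by the slack. Since $f\in\mathcal C$, the projection property gives $\|f-\bar g\|_\mu^2\le\Phi(f)-\Phi(\bar g)$. We can also write

$$\Phi(g)=\mu J(g)-\|g\|^2+2\|f-g\|^2-2\|f\|^2 .$$

Dropping the terms $\|f-\bar g\|^2$ and dividing by $\mu$, we get

$$J(f-\bar g)\le J(f)-J(\bar g)+\Gamma'(\hat b)\big(\|\bar g\|^2-\|f\|^2\big).$$

By (3) and convexity, $J(\bar g)\ge\Gamma(\|\bar g\|^2)\ge\Gamma(\hat b)+\Gamma'(\hat b)(\|\bar g\|^2-\hat b)$. The unknown norm of $\bar g$ cancels, and Taylor's formula gives

$$\begin{aligned}J(f-\bar g)&\le Q-\Gamma(\hat b)-\Gamma'(\hat b)\big(\|f\|^2-\hat b\big)\\&\le Qt+\tfrac12\Gamma''(L)\big(\hat b-\|f\|^2\big)^2 .\end{aligned} \tag{5}$$

**The kernel correction.** Let $K_h$ be Pinsker's kernel, with Fourier transform $(1-|h\omega|^p)_+$. Integration in polar coordinates gives

$$(2\pi)^{-d}\!\int|\omega|^p(1-|\omega|^p)_+\,d\omega=\alpha I,\qquad \|K_h\|^2=(1-\alpha)Ih^{-d}. \tag{6}$$

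For $h=1/k$, $k=1,2,\dots$, use the second part of the sample to form

$$u=\frac1{n_1}\sum_iK_h(\cdot-X_i)+\hat g-K_h*\hat g .$$

Given the first part, the integrated variance of $u$ is at most $\|K_h\|^2/n_1$. Its bias is the Fourier multiplier $\min(1,|h\omega|^p)$ applied to $\hat g-f$. The squared norm of the bias is thus at most

$$(1+\epsilon)h^{2p}J(f-\bar g)+(1+\epsilon^{-1})\|\hat g-\bar g\|^2 .$$

By (4)–(6),

$$MISE(u)\le(1+C\epsilon)\Big[\frac{(1-\alpha)Ik^d}n+\frac{Qt}{k^{2p}}\Big]+\frac{C\epsilon^{-C}}n .$$

Define $k_*\ge0$ by $k_*^d=(nQt/(\alpha I))^\alpha$, so that $Ik_*^d/n=rt^\alpha$. For $k=\lfloor k_*\rfloor+1$ we have

$$Qt\,k^{-2p}\le\alpha rt^\alpha,\qquad k^d\le(1+\epsilon)^dk_*^d+(1+\epsilon^{-1})^d .$$

For this $k$,

$$MISE(u)\le(1+C\epsilon)\,rt^\alpha+C\epsilon^{-C}/n . \tag{7}$$

**Selection.** The construction of $u$ depends on $p$ and $k$, but not on $Q$. Fix a countable unbounded set $\mathcal P$ containing $p$, and enumerate its elements greater than $d/2$. Let $u_{lk}$ be the estimate built with the $l$-th element and $h=1/k$, truncated to $[0,L]$. Truncation does not increase the error. Using the third part of the sample, let $\tilde f$ be a candidate that minimizes

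$$\|u_{lk}\|^2-\frac2m\sum_iu_{lk}(X_i)+\pi_{lk},\qquad \pi_{lk}=\frac{8L\log(lk)}{\epsilon m}.$$

A minimizer exists, since the first two terms together are at least $-2L$.

Condition on the candidates, and let $\zeta(u)$ be the centered sample mean of $(u-f)(X_i)$. These variables are bounded by $L$ and have second moment at most $L\|u-f\|^2$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$2|\zeta(u)|\le2\sqrt{\frac{2L\|u-f\|^2x}m}+\frac{2Lx}m\le\epsilon\|u-f\|^2+\frac{4Lx}{\epsilon m}.$$

Put $Z=\sup_{l,k}\big(2|\zeta(u_{lk})|-\epsilon\|u_{lk}-f\|^2-\pi_{lk}\big)_+$. Since $\sum_{l,k}(lk)^{-2}<3$, a union bound gives $EZ\le24L/(\epsilon m)$.

Up to a term common to all candidates, the criterion equals $\|u_{lk}-f\|^2-2\zeta(u_{lk})+\pi_{lk}$. Hence, for all $l$ and $k$,

$$(1-\epsilon)MISE(\tilde f)\le(1+\epsilon)MISE(u_{lk})+\frac{16L(\log(lk)+3)}{\epsilon m}. \tag{8}$$

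This argument is valid for any $m$, any $\epsilon\in(0,1)$, any $L\ge\|f\|_\infty$, and any $[0,L]$-valued candidates in $L_2$ that are independent of the $m$ samples.

Apply (8) with the true $p$ and the $k$ of (7). Since $\log k\le\epsilon^4k+\log\epsilon^{-4}$, its last term is at most $C\epsilon\,rt^\alpha+C\epsilon^{-C}/n$. This proves the following bound.

**Lemma 2.** *Let $p\in\mathcal P$, let $\epsilon$ be sufficiently small, and let $n\ge\epsilon^{-2}$. For every $f\in\mathcal W$ with slack $t$,*

$$MISE(\tilde f)\le(1+C\epsilon)\,r\,t^\alpha+C\epsilon^{-C}/n .$$

### 3.3 Multiplying the Reconstructions

When estimates are multiplied, their biases produce about $M^2$ cross terms. We remove these terms by rescaling each factor.

Let $\tilde f_j$ be the estimate of Lemma 2 for group $j$. Put $v_j=\tilde f_j/\|\tilde f_j\|$, or $v_j=0$ if $\tilde f_j=0$. Using the scores $X_{ij}$ of group $j$ in the fourth part of the sample, define

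$$\hat f_j=\Big(\frac1m\sum_iv_j(X_{ij})\Big)v_j,\qquad \hat f=\hat f_1\otimes\dots\otimes\hat f_M . \tag{9}$$

This estimate is nonnegative, but it need not integrate to one.

Let $b_j=\|f_j\|^2$ and $a_j=E\langle v_j,f_j\rangle^2$. Then

$$E\langle\hat f_j,f_j\rangle=a_j,\qquad E\|\hat f_j\|^2\le a_j+L/m,\qquad 0\le b_j-a_j\le MISE(\tilde f_j).$$

The last inequality holds because $b_j-\langle v_j,f_j\rangle^2$ is the squared distance from $f_j$ to the span of $\tilde f_j$. The $\hat f_j$ are independent, so

$$\begin{aligned}MISE(\hat f)&\le\Big[\prod_jb_j-\prod_ja_j\Big]+\Big[\prod_j(a_j+L/m)-\prod_ja_j\Big]\\&\le\sum_jMISE(\tilde f_j)\prod_{k\ne j}b_k+\Big[\prod_j(B_j+L/m)-\mathbf B\Big].\end{aligned}$$

If $M\le\epsilon^2n$, the last bracket is at most $C\epsilon^{-2}\mathbf BM/n$. Let $t$ be the vector of slacks of $f_1,\dots,f_M$. Lemma 2 gives

$$MISE(\hat f)\le(1+C\epsilon)\Psi_n(t)+C\epsilon^{-C}\mathbf BM/n .$$

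We choose $\epsilon=1/\log(n/M)$, which meets all our requirements once $n/M$ is large. By (2),

$$\sup_f MISE(\hat f)\le(1+o(1))\Psi_n^*\qquad\text{as }n/M\to\infty . \tag{10}$$

To bound $R_n$, we may take any $\mathcal P$ that contains the smoothness values of $\mathcal T$.

### 3.4 Lower Bound for One Factor

Fix a type and $\eta,\delta\in(0,1)$. Constants in this subsection may depend on them. We perturb the density $f_0$ of Lemma 1 so that its norm does not decrease and $J$ grows by at most $q$, where $0<q\le1/\eta$.

**One cell.** We first find finitely many orthonormal functions $\phi_k\in C_c^\infty((0,1)^d)$ and numbers $\sigma_k>0$ such that

$$U\ge(1-\delta)PV^\alpha,\qquad\text{where}\quad U=\sum_k\frac{\sigma_k}{1+\sigma_k},\quad V=\sum_k\sigma_kJ(\phi_k). \tag{11}$$

Choose $w\in C_c^\infty((-\tau,1+\tau)^d)$ with $\sum_{z\in\mathbb Z^d}w(x-z)^2=1$. By periodization, the functions

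$$w_k(x)=w(x)\big(\cos2\pi k\cdot x+\sin2\pi k\cdot x\big),\qquad k\in\mathbb Z^d,$$

are orthonormal. Dominated convergence on the Fourier side, applied to $we^{\pm2\pi ik\cdot x}$, shows that $\big\|D^pw_k-|2\pi k|^pw_k\big\|=o(|k|^p)$ as $|k|\to\infty$.

Take $\sigma_k=(A/|2\pi k|)^p-1$ for $0<|2\pi k|<A$. As $A\to\infty$, Riemann sums and (6) give

$$U=(1+o(1))IA^d,\qquad \sum_k\sigma_kJ(w_k)=(1+o(1))\,\alpha IA^{2p+d}.$$

Translate and rescale the $w_k$ into the unit cube, keeping them orthonormal. This multiplies $J$ by $(1+2\tau)^{2p}$. Since $I/(\alpha I)^\alpha=P$, inequality (11) holds for small $\tau$ and large $A$.

**The prior.** Define $\ell$ by $\ell^{2p+d}=(1+\delta)V/(nq)$. All limits below are taken as $nq\to\infty$, uniformly over $q\le1/\eta$. In this limit $\ell\to0$ and $n\ell^d\to\infty$.

Fix a finite union $G'\subset G=\{f_0>0\}$ of closed cubes with $\int_{G'}f_0\ge1-\delta$. Let $z$ range over the points of $\ell\mathbb Z^d$ with $z+[0,\ell]^d\subset G'$. Then $\ell^d\sum_zf_0(z)\to\int_{G'}f_0$. Put

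$$\phi_{zk}(x)=\ell^{-d/2}\phi_k\Big(\frac{x-z}\ell\Big),\qquad \theta_{zk}=\sqrt{\frac{\sigma_kf_0(z)}n}\;\xi_{zk},\qquad g=\sum_{z,k}\theta_{zk}\phi_{zk}.$$

The $\xi_{zk}$ are independent. Their common density is smooth and compactly supported, with mean $0$, variance $1$ and Fisher information at most $1+\delta$. Such a density is obtained by smoothly cutting off the square root of the normal density, then normalizing and rescaling.

The function $f_0$ is continuous and vanishes at infinity, so it is not constant on $G$. We can therefore fix $\psi_0,\psi_1\in C_c^\infty(G)$ with $\int\psi_0=\langle f_0,\psi_1\rangle=1$ and $\int\psi_1=\langle f_0,\psi_0\rangle=0$. Define

$$\Pi g=g-\Big(\int g\Big)\psi_0-\langle f_0,g\rangle\psi_1,\qquad f_\theta=f_0+\Pi g .$$

Both $g$ and $\Pi g$ are supported in a fixed compact subset of $G$, and

$$\|g\|_\infty+\|\Pi g\|_\infty\le C(n\ell^d)^{-1/2}\to0 . \tag{12}$$

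Thus $f_\theta$ is a density with $\|f_\theta\|^2\ge c$. By Lemma 1, $J(f_\theta)=1+J(\Pi g)$.

By (12), $J(\Pi g-g)\le C/(n\ell^d)=o(q)$. The choice of $\ell$ gives $EJ(g)\le(1+o(1))q/(1+\delta)$. Moreover, $J(g)$ is a quadratic form in independent centered variables bounded by $Cn^{-1/2}$. Writing $a,a'$ for the indices $(z,k)$ and using Bessel's inequality, we get

$$\operatorname{Var}J(g)\le\frac C{n^2}\sum_{a,a'}\langle D^{2p}\phi_a,\phi_{a'}\rangle^2\le\frac C{n^2}\sum_a\|D^{2p}\phi_a\|^2\le\frac{C}{n^2\ell^{4p+d}}=o(q^2).$$

Hence the event $\Omega=\{J(f_\theta)\le1+q\}$ has probability tending to one.

**The Bayes risk.** We use the following case of the van Trees inequality [15]. Let a real parameter have a smooth, compactly supported prior density with Fisher information $\mathcal I_0$. Let the sampling density be affine in the parameter and bounded away from zero where it varies, with Fisher information at most $\mathcal I$. Then every estimator of the parameter from $n$ samples has Bayes mean squared error at least $1/(n\mathcal I+\mathcal I_0)$.

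Apply this to $\theta_{zk}$ with the other coordinates fixed. Here $\mathcal I_0\le(1+\delta)n/(\sigma_kf_0(z))$. Since $\int|\phi_{zk}|\le\ell^{d/2}$, we have $\|\Pi\phi_{zk}-\phi_{zk}\|\le C\ell^{d/2}$. Together with (12) and the continuity of $f_0$, this gives

$$\int_G\frac{(\Pi\phi_{zk})^2}{f_\theta}=\frac{1+o(1)}{f_0(z)}$$

uniformly in $z$, $k$ and $\theta$. It also shows that $\langle f_\theta,\phi_{zk}\rangle$ is affine in $\theta_{zk}$ with slope $1+o(1)$. By Bessel's inequality, every estimator $\hat f$ satisfies

$$E\|\hat f-f_\theta\|^2\ge\frac{1-o(1)}{1+\delta}\sum_{z,k}\frac{f_0(z)}n\,\frac{\sigma_k}{1+\sigma_k}\ge(1-o(1))\,\frac{1-\delta}{1+\delta}\,\frac U{n\ell^d}, \tag{13}$$

where the expectation includes the prior.

Now condition the prior on $\Omega$. By (12), the posterior mean for the conditioned prior has loss at most $C/(n\ell^d)$ at every $\theta$. Applying (13) to this estimator shows that conditioning lowers the bound by at most $C\Pr(\Omega^c)/(n\ell^d)$, which is negligible. Take $\delta$ small and use (11). The conditioned prior then has Bayes risk at least $(1-\eta)Pq^\alpha n^{\alpha-1}$ whenever $nq\ge A_\eta$, for some constant $A_\eta$.

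Finally, given $t\le1-\eta$, put $q=t/(1-t)$ and dilate all densities so that $J$ is multiplied by $Q(1-t)$. They now belong to $\mathcal W$. Their squared norms and the Bayes risk are multiplied by $(Q(1-t))^\alpha$. If $nq<A_\eta$, then $rt^\alpha\le C/n$, and the point mass at the dilated $f_0$ suffices. We have proved the converse of Lemma 2.

**Lemma 3.** *For every type and every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For all $n$ and $t\in[0,1-\eta]$, some prior on $\{f\in\mathcal W:\|f\|^2\ge B(1-t)^\alpha\}$ has Bayes MISE at least $(1-\eta)rt^\alpha-C_\eta/n$.*

### 3.5 Asymptotic Value of the Minimax Error

Let $t^*$ maximize (1), and put $s=\sum_jt_j^*$. Since $1-x/2\ge(1-x)e^{x/2}$ on $[0,1]$,

$$\Psi_n(t^*/2)\ge2^{-1/2}e^{\alpha_0(s-1)/2}\,\Psi_n(t^*).$$

It follows that $s\le1+(\log2)/\alpha_0$. Put $t=(1-\eta)t^*$, so that $\Psi_n(t)\ge(1-\eta)\Psi_n^*$, and define

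$$b_j=B_j(1-t_j)^{\alpha_j},\qquad \rho_j=\big((1-\eta)r_jt_j^{\alpha_j}-C_\eta/n\big)_+ .$$

For fixed $\eta$, the inequality $(nt_j)^{\alpha_j}\le1+\sqrt{nt_j}$ gives

$$\sum_j\rho_j/b_j=O\big(M/n+\sqrt{sM/n}\big)\to0\qquad\text{as }n/M\to\infty .$$

Draw the $f_j$ independently from the priors of Lemma 3. Let $\bar b_j\ge b_j$ be their mean squared norms and $\bar\rho_j\ge\rho_j$ their Bayes risks. The posterior is a product, and so is the posterior mean of $f$. The Bayes risk for $f$ is therefore exactly

$$\prod_j\bar b_j-\prod_j(\bar b_j-\bar\rho_j).$$

On the region $0\le\bar\rho_j\le\bar b_j$ this expression is nondecreasing in every variable. Lower each $\bar\rho_j$ to $\rho_j$, and then each $\bar b_j$ to $b_j$. This gives

$$\begin{aligned}R_n&\ge\sum_j\rho_j\prod_{k\ne j}(b_k-\rho_k)\ge\Big(1-\sum_k\frac{\rho_k}{b_k}\Big)\sum_j\rho_j\prod_{k\ne j}b_k\\&\ge(1-o(1))\big[(1-\eta)^2\Psi_n^*-CC_\eta\mathbf BM/n\big].\end{aligned}$$

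Since $\eta$ is arbitrary, (2) yields $R_n\ge(1-o(1))\Psi_n^*$. This matches (10).

**Equal types.** Write $t_j=\sin^2\vartheta_j$ with $\vartheta_j\in[0,\pi/2]$, and put $y_j=\sin\vartheta_j\prod_{k\ne j}\cos\vartheta_k$. Since $2\alpha<1$,

$$\Psi_n(t)=rB^{M-1}\sum_jy_j^{2\alpha}\le rB^{M-1}M\Big(\frac1M\sum_jy_j\Big)^{2\alpha},$$

with equality when the angles coincide.

The maximum of $\sum_jy_j$ is known from the study of entanglement [17], and we include a short proof. As a function of any two angles, the sum has the form

$$A_1\sin(\vartheta_1+\vartheta_2)+A_2\cos\vartheta_1\cos\vartheta_2,\qquad A_1,A_2\ge0 .$$

Replacing the two angles by their mean does not decrease it. A maximizer with the smallest $\sum_j\vartheta_j^2$ therefore has equal angles. Then $y_j^2=t_1(1-t_1)^{M-1}$, which is largest at $t_1=1/M$. Hence $\Psi_n^*$ is attained at $t_j=1/M$.

It remains to consider large $M$. Choose an integer $A_0$ such that $R_n/\Psi_n^*\in[1/2,2]$ whenever $n\ge A_0M$. For $n<A_0M$, monotonicity in the sample size gives $R_n\ge R_{A_0M}\ge B^M/C$. The zero estimator gives $R_n\le B^M$. This completes the proof of the main result.

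**Theorem 1.** *Let the scores form $M$ independent groups whose types belong to a fixed finite set.*

*(a) As $n/M\to\infty$, uniformly over the assignments of types,*

$$R_n=(1+o(1))\max_{t\in[0,1]^M}\sum_{j=1}^Mr_jt_j^{\alpha_j}\prod_{k\ne j}B_k(1-t_k)^{\alpha_k}.$$

*(b) If all groups have the same type, then, with $0^0=1$,*

$$R_n=(1+o(1))\,PQ^\alpha B^{M-1}\Big(1-\frac1M\Big)^{\alpha(M-1)}\Big(\frac Mn\Big)^{1-\alpha}\qquad\text{as }n/M\to\infty .$$

*For all $n,M\ge1$, $R_n$ lies between two positive multiples of $B^M\min(1,M/n)^{1-\alpha}$, with constants depending only on the type.*

*(c) Suppose that the $p_j$ lie in a countable set fixed in advance, such as the integers. Then the estimator (9) attains the value in (a) without knowing the $p_j$ or the $Q_j$.*

For the two scalar scores considered in [1], with a common type, the theorem gives

$$R_n=(1+o(1))\,2^{\frac{2p-1}{2p+1}}\,B\,\big((2p+1)Q\big)^{\frac1{2p+1}}\Big(\frac p{\pi(p+1)n}\Big)^{\frac{2p}{2p+1}} .$$

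For $d=p=1$ the sharp constant in (3) is $c=3(4\pi)^{-2/3}$, attained by the density $(1+\cos x)/(2\pi)$ on $[-\pi,\pi]$; see [16]. In this case everything is explicit:

$$R_n=(1+o(1))\Big(\frac{27Q}{16\pi^2}\Big)^{M/3}\Big(1-\frac1M\Big)^{(M-1)/3}\Big(\frac{2M}{3n}\Big)^{2/3}.$$

## 4 Comparison with Products of Kernel Approximations

We now examine the method of [1] for $M$ scalar scores of the same type. Let $\hat f_j=\frac1n\sum_iK_j(\cdot-X_{ij})$, where the $K_j\in L_2$ are nonrandom and nonzero. Let every true factor be the dilation $f_*$ of $f_0$ with $\|f_*\|^2=B$.

Put $a_j=E\langle\hat f_j,f_*\rangle$, $s_j=E\|\hat f_j\|^2$ and

$$\Delta_j=\min_{\lambda\in\mathbb R}MISE(\lambda\hat f_j)=B-a_j^2/s_j .$$

By independence,

$$MISE\Big(\bigotimes_j\hat f_j\Big)=B^M-2\prod_ja_j+\prod_js_j\ge B^M-\prod_j\frac{a_j^2}{s_j}\ge B^M\Big(1-e^{-\sum_j\Delta_j/B}\Big).$$

First take the usual one-dimensional tuning: $K_j=h^{-1}K(\cdot/h)$, with a fixed $K\in L_1\cap L_2$ and $h$ a constant multiple of $n^{-\alpha}$. Then $\|E\hat f_j\|^2\le B\|K\|_1^2$. The integrated variance $v$ of $\hat f_j$ is at least $(\|K\|^2/h-B\|K\|_1^2)/n$. Since $a_j^2\le B\|E\hat f_j\|^2$ and $s_j=\|E\hat f_j\|^2+v$, for large $n$ we get

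$$\Delta_j\ge\frac{Bv}{B\|K\|_1^2+v}\ge C^{-1}n^{\alpha-1}.$$

Next let $p=1$ and allow arbitrary kernels. After a dilation we may take $f_*=(1+\cos x)/(2\pi)$ on $[-\pi,\pi]$. Its Fourier transform is

$$\varphi(\omega)=\frac{\sin\pi\omega}{\pi\omega(1-\omega^2)}.$$

We optimize frequency by frequency, as in [18]. If $\lambda K_j$ has Fourier transform $\kappa$, then

$$MISE(\lambda\hat f_j)=\frac1{2\pi}\int\Big[|1-\kappa|^2\varphi^2+|\kappa|^2\,\frac{1-\varphi^2}n\Big]d\omega .$$

For $\omega\ge2n^{1/6}$ we have $\varphi^2\le(1-\varphi^2)/n$. Also $|1-\kappa|^2+|\kappa|^2\ge1/2$ everywhere. Thus

$$\Delta_j\ge\frac1{4\pi}\int_{2n^{1/6}}^\infty\varphi^2\,d\omega\ge C^{-1}n^{-5/6}.$$

Comparison with Theorem 1(b) gives the next result.

**Theorem 2.** *Consider $M$ independent scalar scores of the same type, and let $n$ be large.*

*(a) For $M\le n^{2p/(2p+1)}$, the product of kernel estimators with a fixed kernel in $L_1\cap L_2$ and bandwidth a constant multiple of $n^{-1/(2p+1)}$ has worst-case MISE at least $C^{-1}M^{1/(2p+1)}R_n$.*

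*(b) If $p=1$, every product of kernel estimators with nonrandom kernels in $L_2$ has worst-case MISE at least $B^M\big(1-\exp(-Mn^{-5/6}/C)\big)$. The kernels may depend on $j$, $n$, $M$ and $Q$. The ratio of this error to $R_n$ tends to infinity when $\sqrt n\ll M\ll n$.*

In particular, for $p=1$ and $n^{5/6}\ll M\ll n$, such products are asymptotically no better than the zero function in the worst case. The estimator (9) still has error $o(B^M)$ in this range.

## 5 Classifiers with Unknown Independence Structure

In [1] the independence of the matchers is given in advance. For a fixed number of scores, [2,3,4] show that the rate can be attained without this knowledge. We now show that the constant can be attained as well. Let $N=\sum_jd_j=o(\log n)$.

Reserve $m=\lceil n/\log n\rceil$ samples. From the others, compute the estimator (9) for each of the at most $N^N$ partitions of the scores. Truncate these candidates to $[0,L]$, now with $L=\exp\sqrt{N\log n}=n^{o(1)}$. For large $n$ we have $\|f\|_\infty\le C^N\le L$.

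Number the candidates $u_{1k}$, and select one on the reserved samples as in Section 3.2, with $\epsilon=1/\log n$. Apply (8) to the true partition and use (10). The MISE of the selected candidate is at most

$$(1+o(1))\Psi_{n-m}^*+n^{-1+o(1)} .$$

Here $\Psi_{n-m}^*\le\frac n{n-m}\Psi_n^*$. By (2), $\Psi_n^*\ge n^{\alpha_0-1-o(1)}$, so the second term is negligible. This gives our last result.

**Theorem 3.** *Under the assumptions of Theorem 1(c), let the total number of scores be $o(\log n)$. There is an estimator that knows neither the grouping nor the types and has worst-case MISE $(1+o(1))R_n$, where $R_n$ is the minimax error when both are known.*

## 6 Conclusion

For independent groups of scores with Sobolev densities of smoothness $p>d/2$, we found the exact asymptotic minimax MISE whenever $M=o(n)$. With equal types, each least favorable factor spends a fraction $1/M$ of its smoothness budget on detail that is hard to learn. It spends the rest on a large norm, which magnifies the errors in the other factors.

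When $M$ is comparable to $n$ or larger, we determined only the order of the error, and only for equal types. Whether the constant survives an unknown grouping of more than $o(\log n)$ scores remains open. All results concern density error, and we make no claim about verification error rates on real matchers.
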